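\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\title{Exact rejection of Dirichlet actuator disturbances in $1$-D parabolic equations under fixed-time backstepping control, and the critical speed of gain switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the backstepping feedback for $u_t=(a(x)u_x)_x+c(x)u$ when its gain $\lambda(t)$ increases to infinity at a fixed time $T_0$ and an unknown bounded disturbance is added to the Dirichlet input. Let $\ell=\int_0^1a^{-1/2}$. Suppose that the increments of $\sqrt\lambda$ exceed those of $\vartheta\int\lambda$ by at most a constant, with $\vartheta\le 2/(3\sqrt3\,\ell)$. We prove that the state then tends to zero in $L^2$ at time $T_0$, with bounded control, for every such disturbance. No splitting of the state, disturbance estimator or dwell time is needed. For $\lambda=\Lambda/(T_0-t)^2$ the condition reads $\Lambda\ge27\ell^2/4$. The constant is sharp for switched gains: if the jumps of $\sqrt\lambda$ are bounded away from zero and the condition fails for some larger $\vartheta$, a bounded disturbance makes the control unbounded. For constant $a$, under every increasing switched gain that obeys the dwell-time condition of Coron and Nguyen, any nonzero constant disturbance makes the state unbounded in $L^2$. For constant $a$ we also classify the power-law switching rules, apart from the critical case.
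\end{abstract}

\section{Introduction}

Backstepping stabilizes a $1$-D reaction--diffusion equation from one end, with a decay rate set by a gain parameter $\lambda$ \cite{KSbook}. Coron and Nguyen \cite{CN} showed that the same feedback drives the state to zero at a fixed time $T_0$ if the gain takes values $\lambda_n\to\infty$ on suitable intervals $[t_n,t_{n+1})$ with $t_n\to T_0$. Their proof bounds each backstepping transformation by $e^{C\sqrt{\lambda_n}}$ and waits long enough to absorb this factor. This leads to the dwell-time condition
\begin{equation}\label{dwell}
\lambda_n(t_{n+1}-t_n)\ge\gamma_0\sqrt{\lambda_{n+1}}\quad\text{for large }n .
\end{equation}
Other finite-time designs with growing gains are given in \cite{EPEP,PCR,SKV,Xiang}.

For ordinary differential equations, a main reason to use such gains is disturbance rejection. The feedback of Song, Wang, Holloway and Krstic \cite{SWHK} brings the state to zero at $T_0$, with bounded control, in spite of any bounded disturbance in the input channel. The known results for parabolic equations are of a different kind. Backstepping with a constant gain gives input-to-state stability (ISS) with respect to (w.r.t.) actuator errors \cite{KK}. State-dependent switching combines finite-time stability with ISS w.r.t.\ in-domain disturbances \cite{Han}. The design in \cite{WL} estimates and compensates the disturbance, and the finite-time mechanisms in \cite{LRC,SZZ} act inside the domain.

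The closest work is that of Zheng and Zhu \cite{ZZ}, who obtain fixed-time stability together with ISS w.r.t.\ Dirichlet and in-domain disturbances. They split the state in two. The growing gains act on an undisturbed copy of the plant started from the exact initial datum, and a constant gain acts on the remainder. The effect of a disturbance is therefore bounded, but it is not removed at $T_0$. Stronger fixed-time robustness under Dirichlet disturbances is left open there.

In this paper, we determine what the growing-gain feedback does when it acts on the true state and the Dirichlet actuator is disturbed. The answer depends on how fast $\sqrt\lambda$ grows per unit of accumulated damping $\int\lambda$. The critical speed is
\begin{equation}\label{crit}
\vartheta_*:=\frac{2}{3\sqrt3\,\ell},\qquad \ell:=\int_0^1\frac{\mathrm dx}{\sqrt{a(x)}},
\end{equation}
whatever the reaction coefficient. There are three main contributions.
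\begin{enumerate}[(i)]
\item Up to the speed $\vartheta_*$, the unmodified linear feedback rejects every bounded actuator disturbance exactly at $T_0$, with bounded control (Theorem~\ref{T1}). The gain may be any nondecreasing function that respects this speed.
\item Above $\vartheta_*$, this property fails for every switched gain whose jumps in $\sqrt\lambda$ are bounded away from zero (Theorem~\ref{T2}).
\item For constant diffusion, no increasing gain sequence satisfying \eqref{dwell} gives ISS (Theorem~\ref{T3}). Thus the splitting in \cite{ZZ} cannot be dropped with the gains used there. Theorem~\ref{T4} identifies the power-law gains that work, apart from the critical case.
\end{enumerate}
To our knowledge, neither the rejection property of this feedback nor the threshold was known.

The proofs do not use norms of the direct kernels. After a fixed change of variables, the backstepping transformations form a group $e^{\lambda G}$ whose generator $G$ preserves positivity. The closed loop then has a maximum principle that survives every increase of the gain. A boundary layer $e^{-\alpha\sqrt\lambda(\ell-z)}$ gains $(\ell/\alpha)\,\mathrm d\sqrt\lambda$ in logarithmic amplitude and loses $(1-\alpha^2)\lambda\,\mathrm dt$. The maximum of $\alpha(1-\alpha^2)/\ell$ over $\alpha>0$ is $\vartheta_*$.

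The operator $G$ appears, for constant coefficients, in the adaptive design of Krstic and Smyshlyaev \cite{KSad}. Our speed condition has the form of an average dwell time \cite{HM}. The lower bounds use moving compactly supported subsolutions, a device from the theory of spreading speeds \cite{AW}.

Section~\ref{S2} contains the setting and the group structure. The main results are stated in Section~\ref{S3} and proved in Section~\ref{S4}. Section~\ref{S5} treats an example, and Section~\ref{S6} concludes.

\paragraph{Notation.} We write $u[t]:=u(\cdot,t)$. The spatial $L^p$-norm is $\|\cdot\|_p$, and $\|\cdot\|:=\|\cdot\|_2$. The functions $J_j$ and $I_j$ are the Bessel and modified Bessel functions. The class $\mathcal K$ consists of the continuous strictly increasing functions on $[0,\infty)$ that vanish at $0$. Positive constants $C$ may change from line to line. They may depend on the coefficients and on the gain schedule, but not on $t$, $n$, the initial datum or the disturbances.

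\section{Problem setting and preliminaries}\label{S2}

\subsection{Problem setting}

As in \cite{CN,ZZ}, let $a\in H^2(0,1)$ be positive on $[0,1]$ and let $c\in H^1(0,1)$. Given $T_0>0$, consider
\begin{subequations}\label{plant}
\begin{align}
u_t&=(a(x)u_x)_x+c(x)u,\qquad (x,t)\in(0,1)\times(0,T_0),\label{pde}\\
u(0,t)&=0,\qquad u(1,t)=U(t)+d(t),\qquad u[0]=u_0,
\end{align}
\end{subequations}
where $u_0\in L^2(0,1)$ and the disturbance $d\in L^\infty(0,T_0)$ is unknown. Disturbances in other channels are added in Section~\ref{S34}. The control law is
\begin{equation}\label{law}
U(t)=\int_0^1k_{\lambda(t)}(1,y)\,u(y,t)\dd y,
\end{equation}
where $k_\lambda$ is the time-invariant backstepping kernel of Lemma~\ref{L1}.

A \emph{schedule} is a nondecreasing right-continuous function $\lambda:[0,T_0)\to(0,\infty)$ that tends to infinity at $T_0$. We put
\[
\omega(t):=\sqrt{\lambda(t)},\qquad \sigma(t):=\int_0^t\lambda(s)\dd s .
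\]
A schedule is \emph{switched} if $\lambda=\lambda_n$ on $[t_n,t_{n+1})$, where $0=t_0<t_1<\cdots$, $t_n\to T_0$ and $\lambda_0<\lambda_1<\cdots$. In that case $\omega_n:=\sqrt{\lambda_n}$ and $\Delta_n:=\lambda_n-\lambda_{n-1}$.

Solutions are mild solutions. The response to a boundary impulse has $L^2$-norm $O(t^{-3/4})$. Hence the open-loop solution depends continuously, in $C([0,T];L^2)$, on $(u_0,u(1,\cdot))\in L^2(0,1)\times L^5(0,T)$. Since $k_\lambda$ is continuous in $\lambda$ (Lemma~\ref{L4}), the closed loop is a weakly singular linear Volterra equation. It has a unique solution $u\in C([0,T_0);L^2)$, and
\begin{equation}\label{local}
\|u[t]\|+|U(t)|\le C_T\big(\|u_0\|+\|d\|_{L^\infty(0,t)}\big),\qquad t\le T<T_0 .
\end{equation}
Here $C_T$ depends on the schedule only through an upper bound for $\lambda(T)$. On $[0,T]$, the solution depends continuously on the schedule in the uniform norm.

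We say that \eqref{law} achieves \emph{exact rejection} if, for all $u_0$ and $d$, the control $U$ is bounded on $[0,T_0)$ and $\|u[t]\|\to0$ as $t\to T_0^-$.

\subsection{Preliminaries}

We use two known results. Let $D:=\{0\le y\le x\le1\}$.

\begin{lemma}[\cite{CN}]\label{L1}
For $\lambda>0$, the equations
\begin{gather*}
(a(x)k_x)_x-(a(y)k_y)_y=(\lambda+c(y))k,\qquad k(x,0)=0,\\
2a(x)\tfrac{\mathrm d}{\mathrm dx}k(x,x)+a'(x)k(x,x)=-(\lambda+c(x))
\end{gather*}
have a unique solution $k_\lambda\in H^1(D)$. The operator $(K_\lambda h)(x):=h(x)-\int_0^xk_\lambda(x,y)h(y)\dd y$ maps solutions of \eqref{pde} that vanish at $x=0$ to solutions of $\widetilde u_t=(a\widetilde u_x)_x-\lambda\widetilde u$.
\end{lemma}

For $\xi\in\mathbb R$ let
\[
S_\xi(z):=\frac{\sinh(\sqrt\xi\,z)}{\sqrt\xi}=\sum_{j\ge0}\frac{\xi^jz^{2j+1}}{(2j+1)!}.
\]

\begin{lemma}[{\cite[Section 1.3]{FY}}]\label{L2}
For $Q\in L^2(0,\ell)$ there is a continuous kernel $N$ on $\{0\le y\le z\le\ell\}$ such that, for every $\xi$, the solution of $\varphi''+Q\varphi=\xi\varphi$, $\varphi(0)=0$, $\varphi'(0)=1$ is $\varphi(z)=S_\xi(z)+\int_0^zN(z,y)S_\xi(y)\dd y$.
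\end{lemma}

Let $z=z(x):=\int_0^xa^{-1/2}$. For $b=c$ and $b=0$, let $N_b$ be the kernel associated with $Q=b-a^{-1/4}(a^{1/4})_{zz}$, and define
\[
(P_bh)(x):=a(x)^{-1/4}\Big(h(z)+\int_0^zN_b(z,y)h(y)\dd y\Big).
\]
Then $P_b$ is an isomorphism from $L^p(0,\ell)$ onto $L^p(0,1)$ for $p=2,\infty$. By the Liouville substitution, $\varphi=P_bS_\xi$ solves
\[
(a\varphi')'+b\varphi=\xi\varphi,\qquad \varphi(0)=0,\qquad\varphi'(0)=a(0)^{-3/4}.
\]
Put $\nu:=N_0(\ell,\cdot)$ and $a_1:=a(1)^{1/4}$. If $a$ is constant, then $N_0=0$ and $\nu=0$.

On $L^2(0,\ell)$ define
\[
(Gh)(z):=\frac12\int_0^zy\,h(y)\dd y,\qquad E_\mu:=e^{\mu G},\quad\mu\in\mathbb R .
\]
In the variable $z^2/4$, the operator $G$ is plain integration. Summing the exponential series gives $(E_\mu h)(z)=h(z)+\int_0^ze_\mu(z,y)h(y)\dd y$, where, for $\mu>0$,
\begin{equation}\label{bessel}
e_\mu(z,y)=\mu y\frac{I_1(r)}{r},\qquad e_{-\mu}(z,y)=-\mu y\frac{J_1(r)}r,\qquad r=\sqrt{\mu(z^2-y^2)} .
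\end{equation}
In particular, $E_\mu h\ge h$ whenever $\mu\ge0$ and $h\ge0$. Finally, define
\[
\phi_m(z):=\frac{\sinh(mz)}{\sinh(m\ell)},\qquad |h|_\omega:=\esssup_{0<z<\ell}\frac{|h(z)|}{\phi_{\omega/\sqrt3}(z)} .
\]
The function $\phi_m$ is nonincreasing in $m>0$, and $\phi_m(z)\le e^{-m(\ell-z)}$.

\begin{lemma}\label{L3}
\begin{enumerate}[(i)]
\item $E_\mu S_\xi=S_{\xi+\mu}$ for all real $\xi$ and $\mu$.
\item If $0<\omega\le\omega'$, then $|E_{\omega'^2-\omega^2}h|_{\omega'}\le e^{\sqrt3\,\ell(\omega'-\omega)}|h|_\omega$.
\item If $\mu>0$ and $h\ge0$, then $g:=E_\mu h-h$ is continuous, nonnegative and nondecreasing, and
\[
g(\ell)\ge\frac\mu2\int_0^\ell y\,h(y)\dd y,\qquad \|g\|_1\le C\mu^{-1/2}g(\ell).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The power series gives $GS_\xi=\partial_\xi S_\xi$.

(ii) Let $m=\omega/\sqrt3$ and $m'=(m^2+\omega'^2-\omega^2)^{1/2}$. Squaring shows that
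\[
\omega'/\sqrt3\le m'\le m+\sqrt3(\omega'-\omega).
\]
Moreover, $\partial_m\log(\sinh(m\ell)/m)=\ell\coth(m\ell)-1/m\le\ell$. By (i),
\[
E_{\omega'^2-\omega^2}\phi_m=\frac{S_{m'^2}(\ell)}{S_{m^2}(\ell)}\,\phi_{m'}\le e^{\ell(m'-m)}\phi_{\omega'/\sqrt3}.
\]
The claim follows because $E_{\omega'^2-\omega^2}$ preserves order.

(iii) In $g=\sum_{j\ge1}\mu^jG^jh/j!$ every term is continuous, nonnegative and nondecreasing. The first term gives the lower bound for $g(\ell)$. The logarithmic derivative of $I_1(r)/r$ is $I_2(r)/I_1(r)$, which is positive, and is bounded away from zero for $r\ge1$. For $y\le z\le\ell$,
\[
\sqrt{\mu(\ell^2-y^2)}-\sqrt{\mu(z^2-y^2)}\ge\tfrac12\sqrt\mu\,(\ell-z).
\]
Hence $e_\mu(z,y)\le Ce^{-\sqrt\mu(\ell-z)/C}e_\mu(\ell,y)$, and so $g(z)\le Ce^{-\sqrt\mu(\ell-z)/C}g(\ell)$. Now integrate in $z$.
\end{proof}

\begin{lemma}\label{L4}
We have $K_\mu=P_0E_\mu P_c^{-1}$ for $\mu>0$, and we use this formula to define $K_0$ and $k_0$. In particular, $k_\mu(x,y)$ is jointly continuous in $(\mu,x,y)$. Let $u$ solve \eqref{pde} on $(0,T)$ with $u(0,t)=0$ and bounded $u(1,\cdot)$. Then, for every fixed $\mu\ge0$, the function $W=E_\mu P_c^{-1}u$ satisfies $W_t=W_{zz}-\mu W$, $W(0,t)=0$, and
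\[
W(\ell,t)+\int_0^\ell\nu(y)W(y,t)\dd y=a_1\Big(u(1,t)-\int_0^1k_\mu(1,y)u(y,t)\dd y\Big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{L1} to $e^{\xi t}P_cS_\xi$. It shows that $\varphi=K_\mu P_cS_\xi$ solves $(a\varphi')'=(\xi+\mu)\varphi$. The traces $k_\mu(x,\cdot)$ are bounded in $L^2$, so $\varphi=P_cS_\xi+O(x^{3/2})$ near $x=0$. Therefore $\varphi=P_0S_{\xi+\mu}=P_0E_\mu S_\xi$. The functions $S_\xi$ span a dense subspace, which proves the factorization.

The second assertion holds for $u=e^{\xi t}P_cS_\xi$, where $W=e^{\xi t}S_{\xi+\mu}$. The data $(u[0],u(1,\cdot))$ of these solutions span a dense subspace of $L^2(0,1)\times L^5(0,T)$. Indeed, the Dirichlet eigenvalues $\xi$ give all eigenfunctions with zero boundary data, and the other $\xi$ give nonzero multiples of $e^{\xi t}$ at the boundary. The general case follows by continuous dependence.
\end{proof}

For a closed-loop solution we write, throughout,
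\[
v:=P_c^{-1}u,\qquad w[t]:=E_{\lambda(t)}v[t].
\]
The function $P_cv-P_0w=u-K_{\lambda(t)}u$ is continuous in $x$, and
\begin{equation}\label{Uform}
U(t)=\big(P_cv[t]-P_0w[t]\big)(1).
\end{equation}
For a switched schedule, Lemma~\ref{L4} yields the target system
\begin{subequations}\label{target}
\begin{align}
&w_t=w_{zz}-\lambda_nw,\qquad w(0,t)=0,\qquad t\in(t_n,t_{n+1}),\label{ta}\\
&w[t_n]=E_{\Delta_n}w[t_n^-],\qquad n\ge1,\label{tb}\\
&w(\ell,t)+\int_0^\ell\nu(y)w(y,t)\dd y=a_1d(t).\label{tc}
\end{align}
\end{subequations}
Like the closed loop, it has a unique solution for given $w[0]$ and $d$.

\section{Control design}\label{S3}

The only design choice in \eqref{law} is the schedule. For $\vartheta>0$, we say that it satisfies $(\mathrm A_\vartheta)$ if there is $B\ge0$ such that
\[
\omega(t)-\omega(s)\le B+\vartheta\big(\sigma(t)-\sigma(s)\big),\qquad 0\le s\le t<T_0 .\tag{$\mathrm A_\vartheta$}
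\]

\subsection{Schedules that achieve exact rejection}

Put $F(t):=\sqrt3\,\ell\,\omega(t)-\frac23\sigma(t)=\sqrt3\,\ell\,(\omega(t)-\vartheta_*\sigma(t))$.

\begin{theorem}\label{T1}
Consider system \eqref{plant} under the law \eqref{law}, with any schedule.
\begin{enumerate}[(i)]
\item If $d=0$, then $\|u[t]\|+|U(t)|\le C(1+\lambda(t))e^{F(t)}\|u_0\|$ for $t<T_0$. In particular, the state and the control tend to zero at $T_0$ if $\limsup_{t\to T_0}\omega(t)/\sigma(t)<\vartheta_*$.
\item Suppose that $(\mathrm A_\vartheta)$ holds with $\vartheta\le\vartheta_*$, and let $\delta:=\frac23(1-\vartheta/\vartheta_*)$. Then, for all $u_0$, $d$ and $t<T_0$,
\begin{equation}\label{main}
\sqrt{\lambda(t)}\,\|u[t]\|+|U(t)|\le C_*\Big(e^{-\delta\sigma(t)}\|u_0\|+\esssup_{0<s<t}e^{-\delta(\sigma(t)-\sigma(s))}|d(s)|\Big),
\end{equation}
with $C_*$ independent of $t$, $u_0$ and $d$. In particular, the law achieves exact rejection.
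\end{enumerate}
\end{theorem}

Thus the closed loop is ISS on $(0,T_0)$, with a gain $C_*\lambda(t)^{-1/2}$ that vanishes at the deadline. For example, $\lambda=\Lambda/(T_0-t)^2$ satisfies $(\mathrm A_\vartheta)$ with $\vartheta=\Lambda^{-1/2}$. Hence $\Lambda\ge27\ell^2/4$ implies
\[
\|u[t]\|\le C(T_0-t)\big(\|u_0\|+\|d\|_{L^\infty(0,t)}\big).
\]
For switched schedules, (i) shows that fixed-time stability only requires
\[
\lambda_n(t_{n+1}-t_n)\ge\gamma_0\big(\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}\big)\quad\text{for large }n,\quad\text{with }\gamma_0>\tfrac{3\sqrt3}2\,\ell,
\]
in place of \eqref{dwell}.

\subsection{Schedules that fail}

\begin{theorem}\label{T2}
Let the schedule be switched, with $\inf_{n\ge1}(\omega_n-\omega_{n-1})>0$. Suppose that $(\mathrm A_\vartheta)$ fails for some $\vartheta>\vartheta_*$. Then there is $d\in L^\infty(0,T_0)$, of arbitrarily small norm, for which the control is unbounded when $u_0=0$.
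\end{theorem}

For these schedules, exact rejection therefore follows from $(\mathrm A_{\vartheta_*})$, and it implies $(\mathrm A_\vartheta)$ for every $\vartheta>\vartheta_*$.

\begin{remark}\label{R1}
Any schedule can be rounded to a switched one by setting $\omega^\varepsilon:=\varepsilon(\lfloor\omega/\varepsilon\rfloor+1)$. If $\omega$ violates $(\mathrm A_\vartheta)$, then $\omega^\varepsilon$ violates $(\mathrm A_{\vartheta'})$ for all $\vartheta'<\vartheta$, because $\vartheta'(\omega+\varepsilon)^2\le\vartheta\omega^2+C$. Hence a continuous schedule above the critical speed fails after rounding, however fine. We make no claim about such a schedule before rounding.
\end{remark}

When the diffusion is constant, the state itself can be shown to blow up. The coefficient $c$ may still depend on $x$.

\begin{theorem}\label{T3}
Let $a$ be constant, and let the schedule be switched and satisfy \eqref{dwell} for some $\gamma_0>0$. If $u_0=0$ and $d$ is a nonzero constant, then $\sup_{t<T_0}\|u[t]\|=\infty$.
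\end{theorem}

\subsection{Power-law switching}

Let $p>1$ and $q,\theta,L,\lambda_0>0$. Consider switched schedules with
\begin{equation}\label{power}
t_{n+1}-t_n\sim\theta n^{-p},\qquad\lambda_n=Ln^q+\lambda_0 .
\end{equation}
Define
\[
\vartheta_\infty:=\lim_{n\to\infty}\frac{\omega_{n+1}-\omega_n}{\lambda_n(t_{n+1}-t_n)}=
\begin{cases}0,&q>2(p-1),\\ (p-1)/(\theta\sqrt L),&q=2(p-1),\\ \infty,&q<2(p-1).\end{cases}
\]

\begin{theorem}\label{T4}
Let the schedule satisfy \eqref{power}.
\begin{enumerate}[(i)]
\item If $\vartheta_\infty<\vartheta_*$ and $q\le2$, the law achieves exact rejection, and \eqref{main} holds with some $\delta>0$.
\item If $\vartheta_\infty<\vartheta_*$ and $q>2$, every solution with $d=0$ tends to zero at $T_0$. If moreover $a$ is constant, then $\|u[t]\|$ is unbounded for $u_0=0$ and every nonzero constant $d$.
\item If $\vartheta_\infty>\vartheta_*$ and $a$ is constant, then $\|u[t]\|$ is unbounded for some $u_0$, even with $d=0$.
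\end{enumerate}
\end{theorem}

This covers both families of switching times in \cite{ZZ}.

\textbf{Case I.} Here $t_{n+1}-t_n=(n+1)^{-p}$ and $T_0=\zeta(p)$. The gains $\lambda_n=n^2+\lambda_0$ achieve exact rejection for every $p\in(1,2)$. For $p>2$ and constant $a$, no gains of the form \eqref{power} give ISS.

\textbf{Case II.} Here $T_0$ is freely prescribed and $t_n=T_0-T_0/(n+1)$. The gains $\lambda_n=Ln^2+\lambda_0$ achieve exact rejection if $LT_0^2>27\ell^2/4$. If $LT_0^2<27\ell^2/4$ and $a$ is constant, the undisturbed closed loop has unbounded solutions.

\subsection{Disturbances in the other channels}\label{S34}

Now add a source $f\in L^\infty((0,1)\times(0,T_0))$ to \eqref{pde}, and let $u(0,t)=d_0(t)$ with $d_0\in L^\infty(0,T_0)$. Let $\mathcal D(t)$ be the sum of the $L^\infty$-norms of $f$, $d_0$ and $d$ up to time $t$.

\begin{corollary}\label{C1}
Take a schedule as in Theorem~\ref{T1}(ii) and any $\bar d>0$. Apply \eqref{law} until
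\[
t_e:=\inf\big\{t:\ \omega(t)\|u[t]\|>C_*(\|u_0\|+\bar d)\big\},
\]
and use the constant gain $\lambda(0)$ afterwards. Then there is $\chi\in\mathcal K$ such that
\[
\|u[t]\|\le Ce^{-t}\|u_0\|+\chi(\mathcal D(t)),\qquad t<T_0 .
\]
If $f=0$, $d_0=0$ and $|d|\le\bar d$, then $U$ is bounded and $\|u[t]\|\to0$ as $t\to T_0^-$.
\end{corollary}

This gives the two properties sought in \cite{ZZ} without splitting, although with a nonlinear ISS gain. In addition, actuator disturbances up to the chosen size $\bar d$ are rejected exactly.

\section{Stability assessment}\label{S4}

\subsection{Upper estimates}

We first estimate the target state. Fix $t_*\in(0,T_0)$ with $\omega(t_*)\ge2\sqrt3\,\|\nu\|_\infty$.

\begin{lemma}\label{L5}
For every schedule and $t_*\le t<T_0$, the quantity $M(t):=|w[t]|_{\omega(t)}$ satisfies
\begin{equation}\label{master}
M(t)\le C\Big(e^{F(t)}\|u_0\|+\esssup_{0<s<t}e^{F(t)-F(s)}|d(s)|\Big).
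\end{equation}
\end{lemma}

\begin{proof}
Let $X:=\|u_0\|+\|d\|_{L^\infty(0,t_*)}$. By Lemma~\ref{L4} and \eqref{local}, $v$ solves the heat equation on $(0,t_*)$ with $v(0,t)=0$ and $|v(\ell,t)|\le CX$. Use the sine series for the initial datum and the comparison function $z/\ell$ for the boundary datum. This gives $|v(z,t_*)|\le CXz=CXS_0(z)$. Lemma~\ref{L3}(i) and positivity give $|w[t_*]|\le CXS_{\lambda(t_*)}$, so that $M(t_*)\le CX$.

Suppose that the schedule is switched. By Lemma~\ref{L3}(ii), $e^{-F}M$ does not increase at a switch. On an interval $[s,t]\subset[t_*,T_0)$ where the gain is constant, $e^{F(\tau)}\phi_{\omega/\sqrt3}(z)$ is an exact solution of \eqref{ta}. Since $w(\ell,\cdot)$ is bounded there, the comparison principle shows that $Y:=\sup_{[s,t]}e^{-F}M$ is finite when $M(s)$ is, and that
\[
Y\le\max\Big\{e^{-F(s)}M(s),\ \esssup_{(s,t)}e^{-F}|w(\ell,\cdot)|\Big\}.
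\]
As $\|\phi_m\|_1\le1/m$, \eqref{tc} and the choice of $t_*$ give $|w(\ell,\cdot)|\le a_1|d|+M/2$. Hence
\[
Y\le\max\Big\{e^{-F(s)}M(s),\ 2a_1\esssup_{(s,t)}e^{-F}|d|\Big\}.
\]
Induction over the switches proves \eqref{master}.

For a general schedule, apply this to the roundings $\omega^\varepsilon$ of Remark~\ref{R1}. The constant is uniform for $\varepsilon\le1$. As $\varepsilon\to0$, the corresponding functions $w^\varepsilon[t]$ converge to $w[t]$ in $L^2$, and the pointwise bound passes to the limit.
\end{proof}

The kernel of $E_{-\lambda}$ has size $\lambda$. A bound for the control must therefore use the oscillation of this kernel.

\begin{lemma}\label{L6}
Let $\lambda=\omega^2\ge4/\ell$. Suppose that $h\in C^2([0,\ell))$, $h(0)=0$, and
\[
|h^{(j)}(z)|\le(\ell-z)^{-j}e^{-\omega(\ell-z)/2},\qquad j=0,1,2 .
\]
Then $|(E_{-\lambda}h)(z)|\le C(1+\lambda(\ell-z))^{-3/4}$, where $C$ depends only on $\ell$.
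\end{lemma}

\begin{proof}
With $r=\sqrt{\lambda(z^2-y^2)}$, we have
\[
e_{-\lambda}(z,y)=-\partial_yJ_0(r),\qquad \partial_y\big(rJ_1(r)\big)=-\lambda yJ_0(r).
\]
The first identity gives $(E_{-\lambda}h)(z)=\int_0^zJ_0(r)h'(y)\dd y$. The range $y\le\ell/2$ contributes at most $e^{-\omega\ell/4}$, which satisfies the claimed bound. So let $z>\ell/2$. Put $z_1=z$ if $\lambda(\ell-z)\ge1$, and $z_1=z-1/\lambda$ otherwise. In both cases $z_1\ge\ell/2$ and $2\lambda(\ell-z_1)\ge1+\lambda(\ell-z)$.

The second identity gives
\[
\int_{\ell/2}^{z_1}J_0(r)h'\dd y=-\frac1\lambda\Big[rJ_1(r)\frac{h'}y\Big]_{\ell/2}^{z_1}+\frac1\lambda\int_{\ell/2}^{z_1}rJ_1(r)\Big(\frac{h'}y\Big)'\dd y .
\]
Here $|rJ_1(r)|\le C\sqrt r\le C(\lambda(\ell-y))^{1/4}$. Moreover, $|h'/y|\le C(\ell-y)^{-1}$ and $|(h'/y)'|\le C(\ell-y)^{-2}$. Every term on the right is therefore at most $C(\lambda(\ell-z_1))^{-3/4}$ in absolute value.

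The range $z_1<y<z$ occurs only when $\lambda(\ell-z)<1$. There we move the derivative from $h$ back onto $J_0(r)$. Since $|h|\le1$ and $|\partial_yJ_0(r)|\le\lambda\ell/2$, this range contributes at most $2+\ell/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
By \eqref{local}, it suffices to consider $t$ close to $T_0$.

(i) By \eqref{bessel}, $\|v[t]\|_\infty\le(1+\lambda(t)\ell^2/4)M(t)$. The estimate follows from \eqref{master}, \eqref{Uform} and $u=P_cv$. If $\limsup\omega/\sigma<\vartheta_*$, then $F\le C-\omega/C$, so $(1+\lambda)e^F\to0$.

(ii) Let $R(t)$ be the expression in parentheses on the right of \eqref{main}. Condition $(\mathrm A_\vartheta)$ gives
\[
F(t)-F(s)\le\sqrt3\,\ell B-\delta(\sigma(t)-\sigma(s)),
\]
so $M\le CR$ on $[t_*,T_0)$ by Lemma~\ref{L5}.

Fix $t$, write $\lambda=\lambda(t)=\omega^2$, and assume that $t-1/\lambda\ge t_*$ and $\lambda\ge4/\ell$. Freeze the transformation by setting $W[\tau]:=E_\lambda v[\tau]$. By Lemma~\ref{L4}, $W_\tau=W_{zz}-\lambda W$, however the gain varied before time $t$. For $\tau\in[t-1/\lambda,t]$ we have $\sigma(t)-\sigma(\tau)\le1$. Hence $\omega-\omega(\tau)\le B+\vartheta$ and $R(\tau)\le e^\delta R(t)$. Since $W[\tau]=E_{\lambda-\lambda(\tau)}w[\tau]$, Lemma~\ref{L3}(ii) gives
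\[
|W(z,\tau)|\le CR(t)\,e^{-\omega(\ell-z)/\sqrt3},\qquad \tau\in[t-1/\lambda,t].
\]

The odd extension of $e^{\lambda(\tau-t)}W$ solves the heat equation on $(-\ell,\ell)$. Apply the interior derivative estimates in the backward parabolic cylinder at $(z,t)$ of radius $\min\{1/\omega,(\ell-z)/2\}$. As $W[t]=w[t]$ and $1/\sqrt3>1/2$, we obtain
\[
|\partial_z^jw(z,t)|\le CR(t)(\ell-z)^{-j}e^{-\omega(\ell-z)/2},\qquad j=0,1,2 .
\]
Lemma~\ref{L6} now yields $|v(z,t)|\le CR(t)(1+\lambda(\ell-z))^{-3/4}$. Therefore $\|u[t]\|\le C\|v[t]\|\le CR(t)\lambda^{-1/2}$. By \eqref{Uform}, $|U(t)|\le C(\|v[t]\|_\infty+\|w[t]\|_\infty)\le CR(t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
If $f=0$, $d_0=0$ and $|d|\le\bar d$, then \eqref{main} shows that the gain is never reset, and it gives the last assertion.

In general, for $t<t_e$, linearity and \eqref{main} give $\|u[t]\|\le C\|u_0\|+\Gamma(t)\mathcal D(t)$. Here $\Gamma$ is finite and nondecreasing on $[0,T_0)$, by the argument for \eqref{local}. The definition of $t_e$ also gives $\|u[t]\|\le C\|u_0\|+C_*\bar d/\omega(t)$. Thus $\|u[t]\|\le C\|u_0\|+\chi_0(\mathcal D(t))$, where
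\[
\chi_0(\rho):=\sup_{s<T_0}\min\{\Gamma(s)\rho,\ C_*\bar d/\omega(s)\}.
\]
This function is bounded and nondecreasing. It tends to $0$ as $\rho\to0$, because $\omega(s)\to\infty$. It is therefore majorized by a function of class $\mathcal K$. After $t_e$ the gain is constant, so $\|u[t]\|\le C(\|u[t_e]\|+\mathcal D(t))$. Since $1\le e^{T_0}e^{-t}$, the estimate follows.
\end{proof}

\subsection{Lower estimates}

From now on the schedule is switched. Fix $\vartheta>\vartheta_*$. Take $\alpha$ slightly above $1/\sqrt3$, and then take $\eta>0$ and $\varepsilon\in(0,1/2)$ small. We can arrange that
\begin{equation}\label{param}
\gamma:=3\alpha^2-\eta^2-1>0,\qquad (1-\varepsilon)^4\vartheta\ell\ge2\alpha\beta,\qquad\text{where }\beta:=\alpha^2+\eta^2 .
\end{equation}
Choose $\kappa>0$ with $2\vartheta\kappa\le\varepsilon$ and $(2\alpha+2\pi/\eta)\kappa\le\varepsilon\ell$. Define
\[
\psi_\omega(z):=\Psi(\omega(\ell-z)),\qquad
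\Psi(\rho):=\begin{cases}e^{-\alpha\rho}\sin(\eta\rho),&0\le\rho\le\pi/\eta,\\0,&\text{otherwise}.\end{cases}
\]
Put also $\Phi(t):=\omega(t)-\vartheta\sigma(t)$. This function decreases between switches and jumps upwards at each switch.

\begin{lemma}\label{L7}
Let $w\ge0$ satisfy \eqref{ta} and \eqref{tb}, with locally bounded $w(\ell,\cdot)\ge0$. Let $\bar\omega:=\omega_{n-1}\ge1/\kappa$, and let $s\ge0$ satisfy $0<t_n-s\le\kappa/\bar\omega$.
\begin{enumerate}[(i)]
\item If $\Phi\le\Phi(t_n)$ on $[s,t_n]$ and $w[s]\ge A\psi_{\bar\omega}$ with $A>0$, then
\[
w[t_n]\ge Ae^{\gamma\bar\omega^2(t_n-s)}\psi_{\bar\omega}.
\]
\item If $s\ge\bar\omega^{-2}$ and $w(\ell,\cdot)=1$ on $(s-\bar\omega^{-2},s)$, then $w[s]\ge A_0\psi_{\bar\omega}$, where $A_0>0$ depends only on $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We first show that
\begin{equation}\label{budget}
\lambda_n-\lambda(\tau)\ge2(1-\varepsilon)^3\vartheta\,\bar\omega^3(t_n-\tau),\qquad s\le\tau<t_n .
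\end{equation}
From $\Phi(\tau)\le\Phi(t_n)$ we get
\[
\lambda_n-\lambda(\tau)\ge2\omega(\tau)(\omega_n-\omega(\tau))\ge2\vartheta\,\omega(\tau)^3(t_n-\tau).
\]
This suffices when $\omega(\tau)\ge(1-\varepsilon)\bar\omega$. Otherwise $\lambda_n-\lambda(\tau)\ge\varepsilon\bar\omega^2\ge2\vartheta\bar\omega^3(t_n-\tau)$.

Write $\psi=\psi_{\bar\omega}$. Both corners of $\psi$ are convex. This gives the first inequality below in the sense of distributions on $\mathbb R$, and the second follows by integrating it:
\begin{equation}\label{sub}
\psi''\ge2\alpha\bar\omega\psi'-\beta\bar\omega^2\psi,\qquad
\beta\bar\omega^2\int_{-\infty}^z\psi\ge2\alpha\bar\omega\psi-\psi' .
\end{equation}
We propagate a lower bound of the form $w\ge \mathcal A\,\psi(\cdot+m)$, starting from $\mathcal A=A$ and $m=0$ at time $s$. The shift $m$ will stay in $[0,2\alpha\kappa]$. By the choice of $\kappa$, the support then stays in $[\ell',\ell]$, where $\ell':=(1-\varepsilon)\ell$.

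\emph{Between switches.} We have $\lambda\le\bar\omega^2$ before $t_n$. By the first inequality in \eqref{sub},
\[
e^{-(\beta+1)\bar\omega^2\tau}\,\psi(z+m+2\alpha\bar\omega\tau)
\]
is a subsolution of \eqref{ta}, where $\tau$ is the elapsed time, and it vanishes at both ends. So the bound persists, with $m$ increasing at rate $2\alpha\bar\omega$ and $\log\mathcal A$ decreasing at rate $(\beta+1)\bar\omega^2$.

\emph{At a switch.} Let $\varrho(\mu):=\ell'\mu/(2\beta\bar\omega^2)$ and $g_\mu:=e^{2\alpha\bar\omega\varrho(\mu)}\psi(\cdot+m-\varrho(\mu))$. While $\varrho(\mu)\le m$, the second inequality in \eqref{sub} gives
\[
\partial_\mu g_\mu=\frac{\ell'}{2\beta\bar\omega^2}\big(2\alpha\bar\omega g_\mu-g_\mu'\big)\le\frac{\ell'}2\int_0^zg_\mu\le Gg_\mu .
\]
Hence
\[
E_\mu g_0-g_\mu=\int_0^\mu E_{\mu-\xi}\,(Gg_\xi-\partial_\xi g_\xi)\dd\xi\ge0 .
\]
At time $t_j$ we use the largest $\mu\le\Delta_j$ with $\varrho(\mu)\le m$. The rest of the jump can be discarded, since $E_{\Delta_j-\mu}h\ge h$ for $h\ge0$. Thus $m$ decreases by $\varrho=\min\{m,\varrho(\Delta_j)\}$, and $\log\mathcal A$ increases by $2\alpha\bar\omega\varrho$.

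We claim that $m=0$ after the switch at $t_n$. If not, let $\tau$ be the last time in $[s,t_n)$ at which $m=0$. All jumps in $(\tau,t_n]$ were then used in full. By \eqref{budget} and \eqref{param},
\[
m(t_n)=2\alpha\bar\omega(t_n-\tau)-\varrho\big(\lambda_n-\lambda(\tau)\big)\le0,
\]
a contradiction. The decreases of $m$ therefore add up to $2\alpha\bar\omega(t_n-s)$. The total change of $\log\mathcal A$ is
\[
(4\alpha^2-\beta-1)\bar\omega^2(t_n-s)=\gamma\bar\omega^2(t_n-s).
\]

(ii) Let $Z$ solve $Z_\tau=Z_{\rho\rho}-Z$ on $(0,2\pi/\eta)\times(0,1)$, with $Z(0,\tau)=1$ and zero remaining data. Switches only increase $w$, and $\lambda\le\bar\omega^2$. Comparison gives $w(\ell-\rho/\bar\omega,s)\ge Z(\rho,1)$. Take $A_0:=\min_{[0,\pi/\eta]}Z(\cdot,1)>0$.
\end{proof}

For a nonnegative solution of \eqref{ta} and \eqref{tb}, put
\[
h_n:=w[t_n]-w[t_n^-],\qquad H_n:=h_n(\ell).
\]
By Lemma~\ref{L3}(iii), $h_n$ is nondecreasing and $0\le h_n\le H_n$.

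\begin{proof}[Proof of Theorem~\ref{T2}]
Take $\vartheta>\vartheta_*$ for which $(\mathrm A_\vartheta)$ fails, and fix a large integer $N$. Let $w=0$ up to time $t_N$. Afterwards, let $w$ solve \eqref{ta} and \eqref{tb} with $w(\ell,t)=1$. Then $w\ge0$. Define a locally bounded $d$ by \eqref{tc}. By uniqueness, $w$ is the target state of the closed loop with $u_0=0$ and this $d$. The constants below do not depend on $N$. The hypothesis on the jumps gives $\Delta_n\ge\omega_{n-1}/C$.

\emph{Step 1: the disturbance and the control in terms of $H_n$.} We have $w(y,t)\ge w(\ell-y,t)$ for $y\ge\ell/2$. Indeed, the maximum principle on $(\ell/2,\ell)$ preserves this inequality between switches, and each switch adds a nondecreasing function. It follows that $\int_0^\ell yw\dd y\ge\frac\ell2\|w\|_1$. By Lemma~\ref{L3}(iii), for $n>N$,
\begin{equation}\label{L1b}
\|w[t_n^-]\|_1\le\frac{CH_n}{\omega_{n-1}},\qquad \|h_n\|_1\le\frac{CH_n}{\sqrt{\omega_{n-1}}}.
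\end{equation}
Also $\|w[t]\|_1\le\|w[t_n]\|_1+\ell$ on $[t_n,t_{n+1})$. With $\bar H_n:=\max_{j\le n}H_j$, \eqref{tc} therefore gives
\begin{equation}\label{dsmall}
\|d\|_{L^\infty(0,t_{n+1})}\le C\big(1+\omega_N^{-1/2}\bar H_n\big).
\end{equation}
The function $v$ is continuous in time. By \eqref{Uform} and \eqref{L1b}, for $N$ large and $j>N$,
\[
U(t_j^-)-U(t_j)=a_1^{-1}\Big(H_j+\int_0^\ell\nu h_j\dd y\Big)\ge\frac{H_j}{2a_1}.
\]
Since $U$ is piecewise continuous,
\begin{equation}\label{Ularge}
\|U\|_{L^\infty(0,t_{n+1})}\ge\bar H_n/(4a_1).
\end{equation}

\emph{Step 2: $\bar H_n\to\infty$.} Fix $K>0$. For every $B>\vartheta K$ there are $s'<t'$ with $\Phi(t')-\Phi(s')\ge B$. The maximum of $\Phi$ on $[s',t']$ is attained at a switching time $t_n>s'$. Since $\omega_n\ge B$, we can make $n$ as large as we wish. Put $s:=t_n-K/\lambda_{n-1}$. If $s\le\tau\le s'$, then
\[
\Phi(\tau)\le\Phi(s')+\vartheta K\le\Phi(t_n).
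\]
Thus $\Phi\le\Phi(t_n)$ on all of $[s,t_n]$. For large $n$, both parts of Lemma~\ref{L7} apply and give $w[t_n]\ge A_0e^{\gamma K}\psi_{\omega_{n-1}}$. Integrate over the support of $\psi_{\omega_{n-1}}$ and use \eqref{L1b}:
\[
\frac{e^{\gamma K}}{C\omega_{n-1}}\le\|w[t_n^-]\|_1+\frac{\pi H_n}{\eta\,\omega_{n-1}}\le\frac{CH_n}{\omega_{n-1}} .
\]
Here $C$ does not depend on $K$. As $K$ is arbitrary, $\bar H_n\to\infty$.

\emph{Step 3: conclusion.} For $u_0=0$, consider the bounded linear maps $d\mapsto U|_{(0,t_{n+1})}$ from $L^\infty(0,T_0)$ to $L^\infty(0,t_{n+1})$. Apply them to the disturbance above, cut off at $t_{n+1}$. By \eqref{dsmall}, \eqref{Ularge} and Step~2, the supremum of their norms is at least $\sqrt{\omega_N}/C$. This holds for every large $N$, so the supremum is infinite. The uniform boundedness principle provides a bounded $d$ with unbounded $U$. By linearity, $d$ can be scaled to any size.
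\end{proof}

To prove Theorems~\ref{T3} and \ref{T4}, we must transfer the growth of $w$ to $u$. The norm of $E_\lambda$ is exponentially large and cannot be used for this. We use the jumps of the boundary value instead.

\begin{lemma}\label{L8}
Let $a$ be constant. Suppose that $t_{n+1}-t_n\ge\lambda_n^{-m}$ for some $m>0$ and all large $n$. Let $d\ge0$ be constant, and let $w[0]$ be bounded and nonnegative. If $\sup_{t<T_0}\|u[t]\|<\infty$, then $\|w[t_n]\|_\infty=O(\lambda_n^{3m+6})$.
\end{lemma}

\begin{proof}
Here $\nu=0$, so $w\ge0$ and $w(\ell,t)=a_1d$. Put
\[
X:=\sup_{t<T_0}\|u[t]\|,\qquad Y_n:=a_1d+\|w[0]\|_\infty+\sum_{j=1}^nH_j .
\]
By the maximum principle, $0\le w\le Y_n$ for $t<t_{n+1}$. By Lemma~\ref{L4}, $v$ solves the heat equation with boundary value
\[
g(t):=v(\ell,t)=a_1d+\int_0^\ell e_{-\lambda(t)}(\ell,y)\,w(y,t)\dd y .
\]
The integral is the value at $\ell$ of the continuous function $v[t]-w[t]$. Hence $g(t_j^-)-g(t_j)=H_j$.

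Let $n$ be large. For $j\le n$, \eqref{bessel} gives $\|e_{-\lambda_j}(\ell,\cdot)\|_\infty\le C\lambda_n$ and $\|e_{-\lambda_j}(\ell,\cdot)\|_{C^1}\le C\lambda_n^2$. In time $\tau$, the Dirichlet heat semigroup changes a function $\varphi\in C^1([0,\ell])$ by at most $C\sqrt\tau\,\|\varphi\|_{C^1}$ in $L^1$. In the same time, a unit boundary datum produces $L^1$-norm at most $C\sqrt\tau$. By the symmetry of the semigroup,
\[
|g(t+\tau)-g(t)|\le C\lambda_n^2\sqrt\tau\,Y_n\qquad\text{if }t,\,t+\tau\in[t_j,t_{j+1}),\ j\le n .
\]

The first mode $v_1:=\int_0^\ell v\sin(\pi z/\ell)\dd z$ obeys $\dot v_1=-(\pi/\ell)^2v_1+(\pi/\ell)g$. So the mean of $g$ over any interval of length $\tau$ is at most $CX/\tau$ in absolute value. Take $\tau=\lambda_n^{-2m-6}$. For large $n$, all intervals $[t_j,t_{j+1})$ with $j\le n$ have length at least $\lambda_n^{-m}>\tau$. In particular, $n\le T_0\lambda_n^m$. Comparing the means of $g$ on $(t_j-\tau,t_j)$ and $(t_j,t_j+\tau)$ gives
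\[
H_j\le C\lambda_n^{2m+6}X+C\lambda_n^{-m-1}Y_n,\qquad1\le j\le n .
\]
Summing, $Y_n\le Y_0+C\lambda_n^{3m+6}X+CY_n/\lambda_n$. The last term is absorbed for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
By linearity, we may take $a_1d=1$. Then $w\ge0$ and $w(\ell,t)=1$. Fix any $\vartheta>\vartheta_*$, and put
\[
K_n:=\min\{(\omega_n-\omega_{n-1})/\vartheta,\ \kappa\omega_{n-1}\},\qquad s:=t_n-K_n/\lambda_{n-1}.
\]
For $s\le\tau<t_n$ we have $\omega_n-\omega(\tau)\ge\vartheta K_n\ge\vartheta(\sigma(t_n)-\sigma(\tau))$. Lemma~\ref{L7} therefore gives, for any switched schedule and all large $n$,
\begin{equation}\label{jump}
\|w[t_n]\|_\infty\ge e^{\gamma K_n}/C .
\end{equation}

Condition \eqref{dwell} implies $t_{n+1}-t_n\ge\gamma_0/\omega_n$ and $\omega_n\le C\omega_{n-1}^2$ for large $n$. Suppose that $\|u[t]\|$ is bounded. Then Lemma~\ref{L8} and \eqref{jump} give $K_n\le C\log\omega_{n-1}$. Hence $\omega_n-\omega_{n-1}\le C\log\omega_{n-1}$ for all $n$ beyond some large $N$. It follows that
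\[
T_0\ge\sum_{n>N}\frac{\gamma_0}{\omega_{n-1}}\ge\frac1C\sum_{n>N}\frac{\omega_n-\omega_{n-1}}{\omega_{n-1}\log\omega_{n-1}}\ge\frac1C\int_{\omega_N}^\infty\frac{\mathrm d\rho}{\rho\log\rho}=\infty,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
Suppose first that $\vartheta_\infty<\vartheta'<\vartheta_*$. For large $n$,
\begin{equation}\label{step}
\omega_{n+1}-\omega_n\le\vartheta'\big(\sigma(t_{n+1})-\sigma(t_n)\big).
\end{equation}

(i) If $q\le2$, the jumps of $\omega$ are bounded. Given $s\le t$, bound the first jump in $(s,t]$, and the finitely many early jumps, by a constant. Bound the others by \eqref{step}. This proves $(\mathrm A_{\vartheta'})$, and Theorem~\ref{T1}(ii) applies.

(ii) Summing \eqref{step} gives $\omega\le C+\vartheta'\sigma$, so Theorem~\ref{T1}(i) applies. Now let $a$ be constant. Since $q>2$, \eqref{jump} holds with $K_n\ge n^{q/2-1}/C$. Hence $\|w[t_n]\|_\infty$ grows faster than every power of $\lambda_n$. By Lemma~\ref{L8}, $\|u[t]\|$ is unbounded.

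(iii) Fix $\vartheta\in(\vartheta_*,\vartheta_\infty)$. For $N$ large, $\Phi(t_n)$ is increasing in $n\ge N$, so $\Phi\le\Phi(t_n)$ on $[t_N,t_n]$. Since $q\le2(p-1)$, we also have
\[
\omega_n(t_{n+1}-t_n)\to0,\qquad \omega_n(T_0-t_n)\le C .
\]
Take $d=0$, and choose $u_0$ so that $w[0]=\sin(\pi z/\ell)$. Switches only increase $w$. So $w[t_N]$ dominates a positive multiple of $\sin(\pi z/\ell)$, and $w[t_N]\ge A\psi_{\omega_N}/\omega_N$ for some $A>0$.

The function $\psi_\omega/\omega$ is nonincreasing in $\omega$, because $\Psi(\rho)/\rho$ is nonincreasing for $\rho>0$. Apply Lemma~\ref{L7}(i) on one switching interval at a time. For $N$ large, we obtain
\[
w[t_j]\ge A\psi_{\omega_j}/\omega_j\qquad\text{for all }j\ge N .
\]

Now let $n$ be large and $\bar\omega=\omega_{n-1}$. Let $j$ be the least index with $t_n-t_j\le\kappa/\bar\omega$. Then $j<n$, $j\to\infty$ as $n\to\infty$, and $T_0-t_j\le C/\bar\omega$. By \eqref{power}, $t_j-t_{j-1}=o(T_0-t_j)$. The minimality of $j$ thus gives $t_n-t_j\ge\kappa/(2\bar\omega)$. Since $w[t_j]\ge A\psi_{\bar\omega}/\bar\omega$, Lemma~\ref{L7}(i) with $s=t_j$ yields
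\[
w[t_n]\ge A\,\bar\omega^{-1}e^{\gamma\kappa\bar\omega/2}\,\psi_{\bar\omega}.
\]
By Lemma~\ref{L8}, $\|u[t]\|$ is unbounded.
\end{proof}

\section{Example}\label{S5}

Consider the unstable plant $u_t=u_{xx}+24u$ simulated in \cite{ZZ}. Here $\ell=1$ and $\vartheta_*\approx0.385$. The following statements concern the unsplit law \eqref{law} and are instances of Theorem~\ref{T4}.

In Case I, take $p=1.9$, so that $T_0=\zeta(1.9)\approx1.75$. The gains $\lambda_n=n^{5.8}+3.5$ of \cite{ZZ} give fixed-time stability. However, any nonzero constant actuator offset makes the solution starting from rest unbounded. With the same switching times, the smaller gains $\lambda_n=n^2+3.5$ bring the state to zero at $T_0$, with bounded control, under every bounded actuator disturbance.

In Case II, take $T_0=1.5$ and $\lambda_n=Ln^2+3.5$. The threshold is $L=3$. Every $L>3$ achieves exact rejection. For every $0<L<3$, some solution is unbounded even without a disturbance.

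\section{Conclusion}\label{S6}

The standard backstepping feedback with an increasing gain rejects bounded Dirichlet actuator disturbances exactly at a fixed time. It suffices that $\sqrt\lambda$ grows, up to a constant, by at most $2/(3\sqrt3\,\ell)$ per unit of $\int\lambda$. For switched gains whose jumps in $\sqrt\lambda$ are bounded away from zero, this speed cannot be increased. Both facts come from the positivity of the group formed by the backstepping transformations.

The results assume exact measurement of the state and concern the interval $[0,T_0)$. Three questions remain open. The first is the borderline case, where $(\mathrm A_\vartheta)$ holds for all $\vartheta>\vartheta_*$ but not for $\vartheta_*$. The second is the threshold for smooth schedules that are not rounded. The third is whether the $L^2$ blow-up in Theorems~\ref{T3} and \ref{T4} persists for nonconstant diffusion.

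\end{document}
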